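# A Converse to the Sufficient Factor Property: Low-Rank Gradients Force Few Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

A loss that touches its parameter matrix through a few matrix–vector products has a low-rank gradient. Distributed learning systems exploit this fact by transmitting the factors of the gradient. We ask whether the converse holds, and show that it does. Suppose a smooth loss, convex or not, has a gradient of rank at most $k$ everywhere and is $L$-Lipschitz in the spectral norm. Then it can be evaluated to error $\epsilon$ at any matrix of spectral norm below $\rho$ with $O(k^2(L\rho/\epsilon)^2)$ deterministic matrix–vector products, whatever the dimensions. The same bound holds for computing the gradient, with $L$ its Lipschitz constant. For every $k\ge2$, we construct losses showing that the bound is optimal up to a factor $\log(L\rho/\epsilon)$. For convex losses and for polynomials the converse holds with no error.

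## 1 Introduction

Multiclass logistic regression, sparse coding and neural networks are all parametrized by matrices $W\in\mathbb R^{J\times D}$, which can be too large to send over a network at every iteration. Xie et al. [1] observed that a per-sample loss of the form $f(Wa)$ has gradient $uv^\top$. They called the two vectors *sufficient factors* (SFs), and built Sufficient Factor Broadcasting (SFB) on this observation.

SFs make it cheap for a worker to *write* to $W$. To compute them, however, the worker must *read* $W$. In the client–server design that [1] compares against [2], the server sends back the whole matrix. In SFB, every worker maintains a replica by receiving every other worker's SFs. For the loss $f(Wa)$, the single product $Wa$ would have been enough. But other losses have SFs too, and their formulas need not show any such shortcut. This leads to our question:

> If the updates of a model always fit in a few vectors, do a few vectors also suffice to compute them?

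The rank of the gradient is a local constraint, and the factors may vary with all of $W$, so it is not clear which vectors to ask for. Nevertheless the answer is yes. Our contributions are as follows:

- We prove a dimension-free converse to the SF property for all smooth losses (Theorem 1). To our knowledge, no such bound was known, even for rank one.
- We give exact converses for convex and polynomial losses. In particular, the losses $f(Wa)$ of [1] and their transposes are the only smooth convex losses with rank-one gradients (Theorem 2).
- We show that the quadratic dependence on rank and on accuracy is necessary, simultaneously, up to one logarithm (Theorem 3).
- We show that the converse fails if smoothness is dropped, or if rank is replaced by nuclear norm (Proposition 4).

Section 2 defines the problem and Section 3 describes the algorithm. Section 4 states its costs and the lower bounds. Section 5 discusses earlier work and Section 6 concludes. Proofs are in the appendix.

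## 2 Sufficient Factor Property of General Losses

We write $\|\cdot\|$ for the spectral norm of a matrix and the Euclidean norm of a vector. A *contraction* is a matrix of norm at most one. A *product* is a query that returns $Wv$ or $W^\top u$ for a vector of our choice. As in [3], queries may be adaptive, arithmetic is exact, and only products are charged. The loss $\ell$ is known and $W$ is unknown.

**Assumption 1.** The loss $\ell:\mathbb R^{J\times D}\to\mathbb R$ is differentiable, $\nabla\ell$ is locally Lipschitz, and $\operatorname{rank}\nabla\ell(W)\le k$ for every $W$.

Three examples show the range of this assumption.

**Losses computed by products.** Suppose a deterministic algorithm computes a differentiable $\ell$ exactly with $k$ products, say $Wv_i$ and $W^\top u_j$. Adding a matrix $N$ with all $Nv_i=0$ and $N^\top u_j=0$ changes no answer. So $\nabla\ell(W)$ is orthogonal to all such $N$, and has rank at most $k$. This is the implication we want to reverse.

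**Coding losses.** In dictionary learning, the code is itself optimized. With a ridge penalty,
$$\ell(W)=\min_a\ \|Wa-b\|^2+\|a\|^2=b^\top(I+WW^\top)^{-1}b .$$
The gradient $2(Wa_W-b)a_W^\top$ has rank at most one, but the optimal code $a_W$ depends on the whole matrix.

**Games.** For strongly convex $\varphi$ and $\psi$, the value $\min_v\max_u\,[u^\top Wv+\varphi(v)-\psi(u)]$ has the two equilibrium strategies as its SFs.

Write $\Gamma(W)=(\ell(W),\nabla\ell(W))$. A *target* is a map $\chi$ from matrices to a normed space, with norm $|\cdot|$, such that $\chi(W)$ depends only on $\Gamma(W)$. The main examples are $\chi=\ell$ and $\chi=\nabla\ell$.

## 3 Certificate Pulling

Our algorithm, *certificate pulling*, repeatedly chooses candidate matrices that are consistent with the answers so far. It then asks for the products that would certify those candidates.

**Frames.** A *frame of size $j$* is a triple $(W,U,V)$ that is a limit of triples $(W_n,U_n,V_n)$, where $\nabla\ell(W_n)$ has rank $j$, column space $U_n$ and row space $V_n$. Thus $U$ and $V$ are subspaces of dimension $j\le k$. Every $W$ has a frame, given by the constant sequence. A matrix $N$ is *invisible* to the frame if $NV=0$ and $N^\top U=0$.

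**Lemma 1.** *Let $N$ be invisible to the frame $(W,U,V)$. Then at least one of the following holds:*

1. *$\Gamma(W+N)=\Gamma(W)$.*
2. *For some $\theta\in[0,1]$ there is a frame $(W+\theta N,U^+,V^+)$ of larger size, with $U^+\supset U$, $V^+\supset V$ and $\Gamma(W+\theta N)=\Gamma(W)$.*

**Certificates.** Let $\mathcal C$ be a convex set of matrices and let $X_0\in\mathcal C$. A *certificate* for $X_0$ in $\mathcal C$ is a frame $(Z,U,V)$ of largest size subject to $Z\in\mathcal C$ and $\Gamma(Z)=\Gamma(X_0)$. The second alternative of Lemma 1 cannot occur on a segment from $Z$ inside $\mathcal C$. Hence
$$X\in\mathcal C,\quad (X-Z)V=0,\quad (X-Z)^\top U=0\quad\Longrightarrow\quad\Gamma(X)=\Gamma(X_0).\tag{1}$$

**Reduction to orthogonal matrices.** The next lemma is an online form of the dilation of a contraction to an orthogonal matrix [4].

**Lemma 2.** *Let $\|W\|<1$ and $n=J+D+q$. A deterministic procedure can answer $q$ adaptive products with an $n\times n$ matrix, using two products with $W$ for each, so that all answers agree with one orthogonal matrix whose top-left block is $W$.*

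Applying $\ell$ to the top-left block preserves Assumption 1 and the Lipschitz constant of the target. We may therefore take the unknown to be an orthogonal matrix $O$.

**The algorithm.** Let $\mathcal C_0$ be the set of all $n\times n$ contractions. In round $s=1,2,\dots$:

1. If $\chi$ has diameter at most $\epsilon$ on $\mathcal C_{s-1}$, return any member of $\mathcal C_{s-1}$.
2. Otherwise, choose two members whose targets differ by more than $\epsilon$. Choose a certificate in $\mathcal C_{s-1}$ for each.
3. For each of the two certificates $(Z,U,V)$, query $O$ on a basis of $V+Z^\top U$, and query $O^\top$ on a basis of $U+ZV$.
4. Let $\mathcal C_s$ be the convex set of contractions consistent with all answers so far.

A round uses at most $8k$ products with $O$. The output is correct because $O$ lies in every $\mathcal C_s$. The difficulty is to bound the number of rounds.

## 4 Cost Analysis and Theory

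Throughout, $\kappa=L\rho/\epsilon$, where $L$ is the Lipschitz constant of the target and $\rho$ bounds $\|W\|$.

### 4.1 Cost Analysis

Consider $P$ workers, each processing $K$ samples per iteration. Under certificate pulling, a server holds $W$ and answers products, and the workers return SFs. The table compares the communication costs for $\kappa\ge1$. Its first two rows follow the accounting of [1], and its last two follow from the theorems below.

| Scheme | Numbers sent per iteration | Synchronized replica at each worker |
|---|---|---|
| Full-matrix synchronization | $O(PJD)$ | yes |
| SFB | $O(P^2Kk(J+D))$ | yes |
| Products, any smooth loss, gradient error $\epsilon$ | $O(PKk^2\kappa^2(J+D))$ | no |
| Products, convex loss, no error | $O(PKk(J+D))$ | no |

So the SF property alone permits communication linear in both $P$ and $J+D$. These are communication bounds only. Finding certificates for an arbitrary loss may be computationally expensive.

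### 4.2 Query Analysis

**Theorem 1.** *Under Assumption 1, let $\chi$ be a target with $|\chi(X)-\chi(X')|\le L\|X-X'\|$ whenever $\|X\|,\|X'\|\le2\rho$. There is a deterministic algorithm that, for every $W$ with $\|W\|<\rho$, makes at most $32000\,k^2\kappa^2$ products and returns $\widehat W$ with $|\chi(\widehat W)-\chi(W)|\le\epsilon$.*

For $\chi=\ell$, the bound does not involve the Lipschitz constant of the gradient. For $\chi=\nabla\ell$, the estimate $\nabla\ell(\widehat W)$ again consists of $k$ SF pairs.

The idea of the proof is that each round exposes a change of $O$ that alters the target, and that different rounds act on orthogonal subspaces. A frame is small, so most of these changes can be slightly perturbed to become invisible to it. By Lemma 1, each such change enlarges the frame, which can happen only $k$ times. A determinant potential keeps the perturbations from adding up.

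**Theorem 2.** *Let Assumption 1 hold.*

1. *If $\ell$ is convex, then $\ell(W)=f(WA,W^\top B)$ for some $f$ and fixed matrices $A,B$ with $k$ columns each.*
2. *If $\ell$ is convex and $k=1$, then $\ell(W)=f(Wa)$ or $\ell(W)=f(W^\top b)$ for a fixed vector $a$ or $b$.*
3. *If $\ell$ is a polynomial of degree $d$, then $2kd$ adaptive products determine $\ell(W)$ exactly.*

### 4.3 Lower Bounds

The examples of Section 2 might suggest that $O(k)$ products, times a modest function of the accuracy, always suffice. This is false.

**Theorem 3.** *For every $k\ge2$ and $\kappa\ge120$, there are dimensions $J,D$ and a $C^\infty$ loss that satisfies Assumption 1, is $1$-Lipschitz in the spectral norm, and has the following property. Every deterministic algorithm that estimates $\ell(W)$ to error $\epsilon=2/\kappa$ for all $\|W\|<2$ makes $\Omega(k^2\kappa^2/\log\kappa)$ products in the worst case.*

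Two natural relaxations of Assumption 1 destroy the converse, even for randomized algorithms.

**Proposition 4.** *For every $n$, there are two losses on $\mathbb R^{n\times n}$, both $1$-Lipschitz in the spectral norm, such that:*

- *the first has a rank-one gradient almost everywhere;*
- *the second is $C^\infty$, with gradient of nuclear norm at most one everywhere.*

*For either loss, an algorithm that achieves error $1/2$ with probability above $1/2$ on every orthogonal matrix needs $n$ products.*

## 5 Related Works

On the learning side, low-rank gradients have been used to save communication [1, 2] and memory [5]. They have been derived from models of the data [6], and assumed as a black-box property in optimization [7]. These works establish or exploit low rank, whereas we ask what it forces. The low-rank functions of [8] are a different notion, in which all gradients lie near one fixed low-dimensional subspace.

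On the algorithmic side, the product model was studied systematically in [3]. Dimension-free bounds are known for particular problems, such as convex–concave games [9] and linear systems [10]. They depend on the form of the problem and can be better than Theorem 1 for it.

The closest geometric results concern complex algebraic hypersurfaces of Grassmannians whose conormal vectors have low rank. Gelfand, Kapranov and Zelevinsky [11] classified the rank-one case, and Pratt [12] treated sufficiently low ranks. Those are classifications of algebraic varieties, while our results are query bounds for real smooth functions. Parts 1 and 2 of Theorem 2 are close to the classical theory of linear spaces of bounded-rank matrices [13]. Lemma 1 is a version of the method of characteristics.

Our theorems are also real-matrix counterparts of results on Boolean functions, with gradient rank in the role of sensitivity [14]. Querying the certificates of candidate inputs, and lowering the degree by one per round, are standard there [15]. The Boolean arguments use the fact that conflicting certificates share a variable. Here, conflicting certificates may have subspaces that meet only at zero. The hard loss in Theorem 3 borrows the pointer idea of Göös, Pitassi and Watson [16], and our adversary must in addition withstand linear combinations of queries. Determinant potentials for leverage scores appear in [17], and the random orthogonal matrix in Proposition 4 is used as in [10].

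## 6 Conclusions and Future Works

For smooth losses, having few SFs implies being approximable from few products. For $k\ge2$, the worst-case deterministic cost is $k^2\kappa^2$ up to a factor $\log\kappa$. We have not closed that logarithmic gap, and we have not determined the exponent of $\kappa$ for $k=1$ or for randomized algorithms. It would also be useful to identify loss families for which certificates can be found efficiently.

## Appendix A: Proofs of the Lemmas

### Proof of Lemma 1

First suppose that $U,V$ are the column and row spaces of $G_0=\nabla\ell(W)$, of rank $j$. Let $\theta$ be the largest number in $[0,1]$ such that $\nabla\ell=G_0$ on the segment from $W$ to $W^*=W+\theta N$. Since $\langle G_0,N\rangle=0$, $\Gamma$ is constant on this segment. If $\theta=1$, the first alternative holds.

Suppose $\theta<1$. We claim that $W^*$ is a limit of points where the gradient has rank greater than $j$.

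If not, the rank is at most $j$ near $W^*$. For $j=0$ this already contradicts the choice of $\theta$. For $j>0$, write matrices in blocks with respect to $U\oplus U^\perp$ and $V\oplus V^\perp$. A matrix $G$ of rank at most $j$ near $G_0$ satisfies $G_{22}=G_{21}G_{11}^{-1}G_{12}$. Hence
$$\langle N,G\rangle=\psi(G):=\langle N_{22},G_{21}G_{11}^{-1}G_{12}\rangle .$$
The function $\psi$ is smooth near $G_0$, and its derivative vanishes at $G_0$.

Put $W_s=W^*+sN$ and $g(s)=\|\nabla\ell(W_s)-G_0\|_F$. Since $\nabla\ell$ is locally Lipschitz, there is a constant $c$ such that, for $\|Z\|_F=1$ and small $s\ge 0$, $h>0$,
$$\left|\frac{d}{ds}\frac{\ell(W_s+hZ)-\ell(W_s)}{h}\right|=\frac{|\psi(\nabla\ell(W_s+hZ))-\psi(\nabla\ell(W_s))|}{h}\le c\,(g(s)+h).$$
Integrate in $s$, let $h\to0$, and maximize over $Z$. This gives $g(s)\le c\int_0^sg$. By Grönwall's inequality, $g=0$ for small $s$. This contradicts the choice of $\theta$ and proves the claim.

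Now take points of higher rank converging to $W^*$. Along a subsequence, their rank is constant and their column and row spaces converge, to $U^+$ and $V^+$. By continuity, $G_0=\Pi_{U^+}G_0\Pi_{V^+}$, where $\Pi$ denotes orthogonal projection. So $U\subset U^+$ and $V\subset V^+$, and the second alternative holds.

For a general frame, apply this case to its defining sequence $(W_n,U_n,V_n)$, with $N_n=\Pi_{U_n^\perp}N\Pi_{V_n^\perp}\to N$. Along a subsequence, the same alternative holds. If it is the second, we may also assume that the new size is constant and that $\theta_n,U_n^+,V_n^+$ converge. The alternative passes to the limit, because $\Gamma$ is continuous and the frames of a given size form a closed set. ∎

### Proof of Lemma 2

Give $\mathcal H=\mathbb R^J\oplus\mathbb R^D\oplus\mathbb R^q$ the inner product
$$\langle(x,y,z),(x',y',z')\rangle=x^\top x'+y^\top y'+z^\top z'+x^\top Wy'+x'^\top Wy .$$
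It is positive definite because $\|W\|<1$.

We maintain linear isometries $\alpha,\beta$ from subspaces of $\mathbb R^n$ into $\mathcal H$, stored in coordinates. Initially $\alpha$ identifies the first $J$ coordinates with the first summand, and $\beta$ identifies the first $D$ coordinates with the second.

Suppose the $t$-th query asks for $Ov$. We answer it in three steps.

1. If $v$ is outside the domain of $\beta$, normalize its component orthogonal to that domain. Extend $\beta$ by sending this vector to $(0,0,e_t)$, a unit vector orthogonal to both current ranges.
2. Let $h=\beta v=(x,y,z)$. The two products $Wy$ and $W^\top x$ determine the functional $\langle h,\cdot\rangle$. So they determine the component $h'$ of $h$ orthogonal to the range of $\alpha$, and its length.
3. If $h'\ne0$, the domain of $\alpha$ has dimension less than $n$. Extend $\alpha$ by sending a unit vector orthogonal to its domain to the normalization of $h'$. Return $\alpha^{-1}h$.

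For a query to $O^\top$, exchange the roles of $\alpha$ and $\beta$.

At the end, extend both maps to isometries from $\mathbb R^n$ onto $\mathcal H$. Then $O=\alpha^{-1}\beta$ is orthogonal and agrees with every answer. For $i\le J$ and $j\le D$, we have $O_{ij}=\langle\alpha e_i,\beta e_j\rangle=W_{ij}$. ∎

## Appendix B: Proof of Theorem 1

Rescale so that $L=\rho=1$. If $\epsilon\ge2$, the algorithm stops without a query, so assume $\epsilon<2$.

We show that on any orthogonal input, of any size, the algorithm completes at most $2000k/\epsilon^2$ rounds. Running it through Lemma 2 with $q=\lfloor16000k^2/\epsilon^2\rfloor$, and taking the top-left block of its output, then proves the theorem.

**Step 1: each round exposes a block that changes the target.** For the analysis, multiply all matrices and left subspaces by $O^\top$, so that $O=I$. Suppose $T$ rounds are completed. Let $R_s$ be the span of all query vectors in rounds $1,\dots,s$, with $R_0=0$. Let $\Pi_s$ project onto $R_s\cap R_{s-1}^\perp$.

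A contraction fixes a vector if and only if its transpose does. So $\mathcal C_s$ consists of the direct sums of the identity on $R_s$ with a contraction on $R_s^\perp$.

One of the two certificates $(Z,U,V)$ of round $s$ has $|\chi(Z)-\chi(I)|>\epsilon/2$. Put $\Delta_s=\Pi_sZ\Pi_s-\Pi_s$, so that $\|\Delta_s\|\le2$. For any $\theta_t\in[0,1]$, consider
$$X=I+\Delta_s+\sum_{t>s}\theta_t\Delta_t .$$
This matrix is block diagonal, and its blocks are contractions. It lies in $\mathcal C_{s-1}$, and on $R_s$ it equals the compression of $Z$ to $R_s$. Since $R_s$ contains $V$, $ZV$, $U$ and $Z^\top U$, the difference $X-Z$ is invisible to the certificate. By (1), $\chi(X)=\chi(Z)$. Therefore
$$\Big|\chi\Big(I+\Delta_s+\sum_{t>s}\theta_t\Delta_t\Big)-\chi(I)\Big|>\frac\epsilon2\qquad\text{for all }\theta_t\in[0,1].\tag{2}$$

**Step 2: growing a frame.** Set $\delta=\epsilon/20$. We visit the rounds in the order $T,T-1,\dots,1$, and accept or reject each. An accepted round $t$ receives a number $\theta_t\in[0,1]$ and a matrix $H_t=H_t\Pi_t$. Define
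$$Y=I+\sum_{t\text{ accepted}}\theta_t(\Pi_t-H_t)\Delta_t(\Pi_t-H_t)^\top,$$
$$B=\delta^2\Big(I+\sum_{t\text{ rejected}}\Pi_t\Big)-\sum_{t\text{ accepted}}H_tH_t^\top .$$

We maintain a frame $(Y,U,V)$ with $\Gamma(Y)=\Gamma(I)$, starting from any frame at $I$. Let $F$ be a matrix whose columns are an orthonormal basis of $U+V$. It has at most $2k$ columns. We also maintain
$$B\succ0,\qquad B\succeq\delta^2(I-FF^\top).\tag{3}$$

At round $s$, put $A=F^\top BF$ and $M=F^\top\Pi_sF$. Reject $s$ if $\operatorname{tr}(A^{-1}M)>1/2$. This clearly preserves the invariants. Otherwise accept $s$, and set
$$H_s=BFA^{-1}F^\top\Pi_s .$$
If $F$ is empty, we accept with $H_s=0$.

We first check that acceptance preserves (3). Let $Q=BFA^{-1}F^\top B$. For every $x$,
$$x^\top(B-Q)x=\min_c\,(x-Fc)^\top B(x-Fc)\ge\delta^2x^\top(I-FF^\top)x .$$
In particular, $Q\preceq B$. The acceptance rule gives $M\preceq A/2$, so $H_sH_s^\top\preceq Q/2$. The new matrix $B-H_sH_s^\top$ therefore dominates both $B/2$ and $B-Q$. This gives (3), which remains true when the span of $F$ grows.

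We next find the new frame. Since $F^\top(\Pi_s-H_s)=0$, the matrix
$$N=(\Pi_s-H_s)\Delta_s(\Pi_s-H_s)^\top$$
is invisible to $(Y,U,V)$.

Let $H$ be the sum of the $H_t$ over all accepted rounds, including $s$. The $\Pi_t$ are mutually orthogonal and the new $B$ is positive definite, so
$$HH^\top=\sum_tH_tH_t^\top\preceq2\delta^2I .$$
Put $\Delta=\Delta_s+\sum_{t>s\text{ accepted}}\theta_t\Delta_t$. Then $\|\Delta\|\le2$ and $Y+N=I+(I-H)\Delta(I-H)^\top$. Hence
$$\|Y+N-(I+\Delta)\|\le2(2\|H\|+\|H\|^2)\le6\sqrt2\,\delta<\epsilon/2 .$$

Both $Y+N$ and $I+\Delta$ have norm at most $2$. The Lipschitz bound and (2) now show that $\chi(Y+N)\ne\chi(I)=\chi(Y)$. So the second alternative of Lemma 1 holds. It supplies $\theta_s$ and a strictly larger frame at $Y+\theta_sN$, with the same value of $\Gamma$ and with subspaces containing $U$ and $V$. This restores the invariants.

Frames have size at most $k$, so **at most $k$ rounds are accepted**.

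**Step 3: counting rejections.** Let $\Phi=\det(\delta^{-2}F^\top BF)$, with $\Phi=1$ if $F$ is empty. Initially $\Phi=1$. At all times $\Phi\le4^k$, because $B\preceq2\delta^2I$. The potential changes in three ways.

- A rejection replaces $A$ by $A+\delta^2M$. It multiplies $\Phi$ by at least $1+\delta^2\operatorname{tr}(A^{-1}M)\ge1+\delta^2/2$.
- An acceptance first replaces $A$ by $A-M$. It multiplies $\Phi$ by at least $1-\operatorname{tr}(A^{-1}M)\ge1/2$.
- Appending to $F$ a unit vector $x$ orthogonal to its columns multiplies $\Phi$ by $\delta^{-2}\min_c(x-Fc)^\top B(x-Fc)$. By (3), this factor is at least $1$.

If $r$ rounds are rejected, then $(1+\delta^2/2)^r\le8^k$. Since $\delta<0.1$, this gives $r\le4.2k/\delta^2$. Therefore
$$T\le k+r\le5k/\delta^2=2000k/\epsilon^2. \qquad ∎$$

## Appendix C: Proof of Theorem 2

Take a certificate $(Z,U,V)$ in $\mathcal C=\mathbb R^{J\times D}$, and let $\mathcal N$ be the space of matrices invisible to it. By (1), $\ell$ is constant on $Z+\mathcal N$. The coset $W+\mathcal N$ is determined by the products of $W$ with a basis of $V$ and of $W^\top$ with a basis of $U$. These are at most $2k$ products.

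**Part 1.** For any $W$ and any $N\in\mathcal N$, convexity gives
$$\ell(W+tN)\le\tfrac12\ell(2W-Z)+\tfrac12\ell(Z+2tN).$$
The right side does not depend on $t$. A convex function on $\mathbb R$ that is bounded above is constant. So $\ell(W)$, and hence also $\nabla\ell(W)$, depends only on $W+\mathcal N$.

**Part 2.** A nonzero gradient $uv^\top$ gives a frame of the largest possible size, and hence a certificate. By the proof of Part 1, every other nonzero gradient $u'v'^\top$ is orthogonal to all $N$ with $Nv=0$ and $N^\top u=0$. So $u'\parallel u$ or $v'\parallel v$.

If all right factors are parallel to one vector $a$, then $\ell$ depends only on $Wa$. Otherwise two gradients have non-parallel right factors, and so share a left factor $b$. Every other nonzero gradient has a right factor non-parallel to at least one of those two, so its left factor is also parallel to $b$. Then $\ell$ depends only on $W^\top b$.

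**Part 3.** Use induction on $d$, the case $d=0$ being trivial. Let $\ell_d$ be the homogeneous part of degree $d$. For $N\in\mathcal N$, the coefficient of $t^d$ in the constant polynomial $\ell(Z+tN)$ is $\ell_d(N)$. So $\ell_d$ vanishes on $\mathcal N$, and $\ell$ has degree at most $d-1$ on every coset of $\mathcal N$.

Find the coset of $W$ with $2k$ products. The remaining unknown is the block of $W$ from $V^\perp$ to $U^\perp$. A product with this block costs one product with $W$. The gradient with respect to it is a block of $\nabla\ell$, so it has rank at most $k$. The induction hypothesis applies. ∎

## Appendix D: Proof of Theorem 3

Set
$$b=\lceil k/2\rceil,\quad r=\lfloor k/2\rfloor,\quad m=\lfloor\kappa^2/6400\rfloor\ge2,\quad n=mr,\quad\eta=\frac1{40\sqrt m}\ge\epsilon .$$
Let $q$ be the largest integer strictly below $nb/\log_2(1+2/\eta^2)$. This ratio is $\Omega(k^2\kappa^2/\log\kappa)$. We show that $q$ products do not suffice.

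**The loss.** The columns of $W$ form $n$ *groups* of $b$ columns each, so $D=nb$. The rows form *bands*. Band $0$ has $q+n$ rows. Choose a finite $\eta$-net $U_1,U_2,\dots$, in the spectral norm, within the set of $(q+n)\times r$ matrices with orthonormal columns. For each $U_a$, add a band $a$ with $q+1$ rows.

Let $W_{ai}$ be the block in band $a$ and group $i$. For $a\ge1$, let $g_{ia}(W)$ be the minimum of the four numbers
$$7\eta-\|W_{0i}\|,\qquad\min_{j\ne i}\|U_a^\top W_{0j}\|-7\eta,\qquad\|W_{ai}\|-7\eta,\qquad7\eta-\max_{a'\ne0,a}\|W_{a'i}\| .$$
Thus $g_{ia}>0$ says that group $i$ is small in band $0$, and that it points to a witness $U_a$ showing that no other group is small there. The sets $\{g_{ia}>0\}$ are pairwise disjoint: the first two conditions determine $i$, and the last two determine $a$.

Let $\ell_{ia}$ be the convolution of $\max(g_{ia}-2\eta,0)$ with a smooth probability density supported in the spectral ball of radius $\eta$. It is smooth and $1$-Lipschitz. It is at least $g_{ia}-3\eta$, and it is supported in $\{g_{ia}\ge\eta\}$. It depends on $W$ through $b$ fixed right products and $r$ fixed left products, so its gradient has rank at most $k$.

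The supports are finitely many disjoint closed sets. So $\ell=\sum_{i,a}\ell_{ia}$ is also smooth and $1$-Lipschitz, with gradient of rank at most $k$.

**The adversary's state.** By linearity, we may assume that the right queries $v_1,v_2,\dots$ are orthonormal. On the Euclidean space $\mathcal E=\mathbb R^D\oplus\mathbb R^D\oplus\mathbb R^q$, define
$$S(x,x',w)=x+x'+\eta\sum_tw_tv_t,\qquad\hat v_t=(v_t,v_t,\eta e_t).$$
We only apply $S$ to vectors whose third component is supported on queries already made. We have $\|S\|<2$ and $\langle Sy,v_t\rangle=\langle y,\hat v_t\rangle$.

The adversary keeps a matrix $W$ and a subspace $\mathcal K\subset\mathcal E$, both initially zero. Every group is initially *open*. Let $\hat V_t=[\hat v_1,\dots,\hat v_t]$, and let $V_{tj}$ consist of the $b$ rows of $[v_1,\dots,v_t]$ indexed by group $j$. Put
$$A_t=\hat V_t^\top\Pi_{\mathcal K}\hat V_t,\qquad\Lambda_{tj}=V_{tj}A_t^{-1}V_{tj}^\top,$$
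with $\det A_0=1$ and $\Lambda_{0j}=0$. Call group $j$ *$t$-free* if $\Lambda_{tj}$ has an eigenvalue at most $1$. The Gram determinant formula gives
$$\frac{\det A_t}{\det A_{t-1}}=\big\|\text{projection of }\hat v_t\text{ onto }\mathcal K\cap\ker\hat V_{t-1}^\top\big\|^2.\tag{4}$$

**Closing a group.** Suppose $\tau$ right queries have been answered, and the open group $j$ is $\tau$-free. Throughout the construction, $\mathcal K$ is orthogonal to both copies in $\mathcal E$ of every open group's coordinates. The adversary closes $j$ in three steps.

(a) Add the second copy of group $j$'s coordinates to $\mathcal K$. This adds $V_{tj}^\top V_{tj}$ to $A_t$. It multiplies $\det A_t$ by $\det(I+\Lambda_{tj})$, and it replaces $\Lambda_{tj}$ by $\Lambda_{tj}(I+\Lambda_{tj})^{-1}$. So there is now a unit vector $z_j$, supported on group $j$, with $\lambda:=z_j^\top\Lambda_{\tau j}z_j\le1/2$.

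(b) Put $\bar z=(z_j,0,0)$ and $p=\Pi_{\mathcal K}\hat V_\tau A_\tau^{-1}\hat V_\tau^\top\bar z$. Then $\bar z\perp\mathcal K$ and $\|p\|^2=\langle p,(0,z_j,0)\rangle=\lambda$. The unit vector $y_j=(\bar z-p)/\sqrt{1+\lambda}$ therefore satisfies
$$\hat V_\tau^\top y_j=0,\qquad\langle y_j,(z_j,z_j,0)\rangle=\frac{1-\lambda}{\sqrt{1+\lambda}}>0.4 .\tag{5}$$
Replace $\mathcal K$ by the orthogonal complement of $y_j$ in $\mathcal K\oplus\mathbb R\bar z$.

(c) Choose a unit vector $x_j$ in band $0$, orthogonal to all earlier left queries and all earlier $x$'s. Add $x_j(Sy_j)^\top$ to $W$. By (5), no earlier answer changes.

We record three properties of this operation.

- By (5), step (b) adds a positive semidefinite matrix to $A_\tau$. So does step (a). Hence the other $\tau$-free groups remain $\tau$-free.
- The vector $y_j$ is orthogonal to $\mathcal K\cap\ker\hat V_\tau^\top$, so step (b) keeps that subspace inside $\mathcal K$. By (4), step (b) does not decrease $\det A_{\tau+1}$ when a query $v_{\tau+1}$ is pending.
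- Each $y_j$ is orthogonal to the new $\mathcal K$ and to all coordinates added later. So the $y_j$ are orthonormal. The $x_j$ are orthonormal too, and hence $\|W\|\le\|S\|<2$.

**Answering queries.** A left query is answered using the current $W$.

When the right query $v_t$ arrives, all open groups are $(t-1)$-free by induction. The adversary adds $(0,0,e_t)$ to $\mathcal K$. This leaves $A_{t-1}$ unchanged, and (4) gives $\det A_t\ge\eta^2\det A_{t-1}>0$. While some open group is not $t$-free, the adversary closes it with $\tau=t-1$. It then answers using the current $W$.

Each of these closings multiplies $\det A_t$ by at least $2^b$. If $c$ groups have been closed after $t\le q$ right queries, then
$$\eta^{2t}2^{bc}\le\det A_t\le(2+\eta^2)^t .$$
By the choice of $q$, this forces $c<n$. So some group $i$ is still open when the algorithm stops.

**Two consistent matrices.** Close all remaining groups except $i$, and call the resulting matrix $W^-$. It vanishes outside band $0$, so every $g_{i'a}(W^-)$ is negative and $\ell(W^-)=0$. Each $y_j$ vanishes on both copies of group $i$, so only the last term of $S$ contributes to that group. Hence $\|W^-_{0i}\|\le\eta$.

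Split the $n-1$ closed groups into $r$ nonempty classes, each of size at most $m$. For a class $\mathcal S$ and signs $\sigma_j$, put
$$u=|\mathcal S|^{-1/2}\sum_{j\in\mathcal S}\sigma_jx_j,\qquad y=|\mathcal S|^{-1/2}\sum_{j\in\mathcal S}\sigma_jy_j .$$
Then $u^\top W^-z_j=\langle Sy,z_j\rangle$, which is within $\eta$ of $\langle y,(z_j,z_j,0)\rangle$.

Groups closed before $j$ contribute nothing to the last inner product. Choose the signs in reverse order of closing, so that the term of $y_j$ has the same sign as the sum of the terms already chosen. By (5), for every $j\in\mathcal S$,
$$|u^\top W^-z_j|\ge0.4/\sqrt m-\eta=15\eta .$$
The $r$ vectors $u$ are orthonormal. Let $U_a$ be a net point within $\eta$ of the matrix they form. Then $\|U_a^\top W^-_{0j}\|\ge13\eta$ for every $j\ne i$.

Finally close group $i$, but choose $x_i$ in band $a$, orthogonal to the left queries. Call the result $W^+$. Its band $0$ equals that of $W^-$, and it vanishes outside bands $0$ and $a$. By (5), $\|W^+_{ai}\|\ge0.4-\eta\ge15\eta$. Thus $g_{ia}(W^+)\ge6\eta$, and so $\ell(W^+)\ge3\eta>2\epsilon$.

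Both $W^-$ and $W^+$ have norm below $2$ and agree with every answer. No output is within $\epsilon$ of both $\ell(W^-)$ and $\ell(W^+)$. ∎

## Appendix E: Proof of Proposition 4

Let $\mathcal M\subset SO(n)$ be a finite $1/4$-net in the spectral norm, and put $\ell_1(W)=\min_{O\in\mathcal M}\|W-O\|$. At almost every $W$, the function $\ell_1$ is differentiable and each $W-O$ has a simple, nonzero top singular value. There the gradient equals that of a minimizing term, which has rank one.

On $SO(n)$ we have $\ell_1\le1/4$. If $W$ is orthogonal with determinant $-1$, then each $O^\top W$ has eigenvalue $-1$, so $\ell_1(W)=2$.

Let $\ell_2$ be the convolution of $\ell_1$ with a smooth probability density supported in the spectral ball of radius $1/4$. It is $1$-Lipschitz, so its gradient has nuclear norm at most one. It is at most $1/2$ on $SO(n)$, and at least $7/4$ on the other component of the orthogonal group.

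For either loss, an estimate with error $1/2$ therefore reveals $\det W$. Now draw $W$ uniformly from the orthogonal group, and condition on the algorithm's random choices. Fewer than $n$ products only fix the restriction of $W$ to a proper subspace. Given the answers, $W$ is uniform among the orthogonal extensions of that restriction, so its determinant is still a fair coin. The success probability is at most $1/2$. ∎
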